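\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Thresh}{\operatorname{Thresh}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\argmax}{\operatorname{argmax}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Short Proof of the Asymptotic Optimality of Thompson-CHM\\ for the Convex Hull Membership Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex hull membership (CHM) problem asks a learner to decide, from adaptively chosen samples, whether a threshold lies between the smallest and the largest of $K$ unknown means. The main theorem of Qiao and Tewari states that the sampling proportions of their algorithm, Thompson-CHM, converge almost surely to the optimal allocation. We prove this theorem in about a page, using only the strong laws of large numbers for i.i.d.\ variables and for bounded martingale differences. The proof allows correlated priors and unbounded parameter ranges, and it carries over to the interval CHM problem. A separate argument shows that the algorithm also attains the optimal sample complexity in expectation.
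\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner repeatedly selects one of $K$ unknown distributions, called arms, and observes a sample from it. In pure exploration with fixed confidence, the learner must answer a question about the arms with error probability at most $\delta$, using as few samples as it can. An information-theoretic lower bound determines how many samples are needed as $\delta\to0$, and what fraction of them each arm should receive \cite{GK}.

This paper concerns the one-dimensional convex hull membership (CHM) problem, where the question is whether a threshold $\gamma$ belongs to the convex hull of the means. Qiao and Tewari \cite{QT} computed its optimal allocation $\bm w^*$ and proposed Thompson-CHM. The algorithm draws a mean vector from the posterior, conditioned on its hull containing $\gamma$, and tosses a biased coin to choose between the smallest and the largest coordinate. Their main result \cite[Theorem 2]{QT} is that the sampling proportions converge almost surely to $\bm w^*$.

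Their proof, the only one we know of, builds on two earlier analyses. When $\gamma$ is inside the hull, it invokes the convergence theorem for Murphy Sampling \cite[Theorem 12]{KKG}. When $\gamma$ is outside, it invokes Russo's large deviation theorem for the $K$-dimensional posterior under adaptive sampling, and his summability criterion for the convergence of allocations \cite{Russo}.

We need none of these results. Our starting point is to treat the coin and the choice of coordinate as one bounded function $g$ of the posterior sample. Once every arm is known to be played infinitely often, the sample concentrates near finitely many explicit points, and it is enough to evaluate $g$ there. If $\gamma$ is inside the hull, the only such point is the true mean vector, where $g$ equals $\bm w^*$. If $\gamma$ is outside, there is one point for each arm, and their weights are one-dimensional posterior tails.

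The paper makes three contributions.
\begin{itemize}
\item We give a short, self-contained proof of the convergence theorem for the unmodified algorithm (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}).
\item We state a condition on the prior under which the theorem holds. It covers the usual conjugate priors and needs no bound on the parameter range.
\item We give two extensions, neither of which is used in the main proof. The first is optimality in expectation, which is how \cite{QT} defines asymptotic optimality, although the bound proved there is an almost sure one. The second is the convergence theorem of \cite{QT} for intervals.
\end{itemize}
For completeness we also prove the lower bound and the guarantees of the stopping rule, by standard arguments.

\section{Related Work}

\textbf{Murphy Sampling and top-two sampling:} Thompson-CHM combines the conditioning of Kaufmann, Koolen and Garivier \cite{KKG} with the two-candidate design of Russo \cite{Russo}, and our proof keeps several of their ideas. The analogue of formula \eqref{eq:ratio} for Murphy Sampling appears in the proof sketch of \cite{KKG}. We take from \cite{Russo} the principles that a neglected arm retains its posterior uncertainty and that an over-sampled arm should rarely be played. We only need the probability of playing such an arm to tend to zero, whereas \cite{QT} seeks a summable bound. This weaker requirement lets us handle the coin by continuity. Expected sample complexity bounds for other top-two rules are proved in \cite{JDBHK,QY}.

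\medskip\noindent
\textbf{Posterior tails and Thompson Sampling:} Proposition~\ref{prop:tail} is an instance of Laplace's method. Sharper finite-sample estimates for priors with positive density are given by Kaufmann \cite[Lemma 4]{Kaufmann}. Counting pulls separately below and above a quota is familiar from the analysis of UCB \cite{ACF}. For the bound in expectation, we follow Agrawal and Goyal \cite{AG} in controlling waiting times by reciprocals of posterior probabilities.

\section{Problem Setup and Formulation}

There are $K\ge2$ arms from a non-degenerate canonical exponential family with densities $h(y)\exp\{\xi y-\Phi(\xi)\}$. Let $I$ be an open interval of means of this family, bounded or not. The natural parameter $\eta(x)$ of the mean $x\in I$ is smooth, with $\eta'>0$. For $y\in\mathbb R$ and $x\in I$, put
\begin{equation}\label{eq:d}
d(y,x)=\sup_\xi\bigl\{(\xi-\eta(x))y-\Phi(\xi)+\Phi(\eta(x))\bigr\}.
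\end{equation}
For $y\in I$ this is the Kullback--Leibler divergence. It is continuous on $I^2$, vanishes at $x=y$, and strictly increases as $x$ moves away from $y$.

Fix $\gamma\in I$. As in \cite{QT}, an \emph{instance} is a mean vector $\bm\mu\in I^K$ with no coordinate equal to $\gamma$ and with a unique minimum and a unique maximum. We label the arms of the true instance in increasing order of their means, and write $d_a=d(\mu_a,\gamma)$.

\begin{definition}[feasibility]
A vector is \emph{feasible} if it belongs to $\mathcal H=\{\bm\theta\in I^K:\min\bm\theta\le\gamma\le\max\bm\theta\}$, and \emph{infeasible} otherwise.
\end{definition}

\begin{definition}[$\delta$-correctness]
A strategy is \emph{$\delta$-correct} if, on every instance, its stopping time $\tau$ has finite expectation and it decides feasibility wrongly with probability at most $\delta$.
\end{definition}

The arms carry independent i.i.d.\ reward sequences, and the $n$th pull of an arm reveals its $n$th reward. Let $\hat\mu_{a,n}$ be the average of the first $n$ rewards of arm $a$, so that $\hat\mu_{a,n}\to\mu_a$ almost surely. Let $A_t$ be the arm played in round $t$. After $t$ rounds, $\mathcal F_t$ is the history, $N_a(t)$ is the number of pulls of $a$, and $\hat\mu_a(t)=\hat\mu_{a,N_a(t)}$. The strong law for bounded martingale differences says that, for any events $E_s\in\mathcal F_s$,
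\begin{equation}\label{eq:lln}
\sum_{s\le t}\ind_{E_s}=\sum_{s\le t}\Prob(E_s\mid\mathcal F_{s-1})+o(t)\qquad\text{almost surely.}
\end{equation}

The algorithm uses a prior $\Pi_0$ on $I^K$, whose posterior after $t$ rounds is $\Pi_t$.

\begin{assumption}\label{ass:prior}
There are a constant $\kappa\ge1$ and probability measures $\pi_1,\dots,\pi_K$ on $I$, each giving positive mass to every nonempty open subinterval, such that $\kappa^{-1}\bigotimes_a\pi_a\le\Pi_0\le\kappa\bigotimes_a\pi_a$.
\end{assumption}

The theorem in \cite{QT} does not specify a prior, while the results used in its proof require a bounded parameter set and a density bounded away from zero and infinity. Assumption~\ref{ass:prior} includes all such priors on a cube, correlated or not. It also includes every product prior of full support, such as the Beta priors used in the experiments of \cite{QT}. Some condition on the support is necessary: a prior supported on $\{\theta_1<\theta_2<\theta_3\}$ would prevent the algorithm from ever playing arm $2$.

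\section{A General Lower Bound}

Let $S=\{1,K\}$ if $\bm\mu$ is feasible, and $S=\{1,\dots,K\}$ otherwise. The characteristic time and the optimal allocation are
\[
T^*=\sum_{a\in S}\frac1{d_a},\qquad w_a^*=\frac{\ind\{a\in S\}}{T^*d_a}.
\]

\begin{theorem}[{\cite[Theorem 1]{QT}}]\label{thm:lower}
Every family of $\delta$-correct strategies satisfies
\[
\liminf_{\delta\to0}\frac{\E_{\bm\mu}[\tau]}{\ln(1/\delta)}\ge T^*.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, also identifies $\bm w^*$ as the unique solution of the max-min allocation problem of \cite{GK}.

\section{Algorithm}

We recall the two components of Thompson-CHM and state their guarantees.

\subsection{Stopping rule}

Let $\Thresh(\delta,r)$ be a positive threshold function. Call arm $a$ \emph{certified} at time $t$ if $N_a(t)\ge1$ and
\[
N_a(t)\,d(\hat\mu_a(t),\gamma)\ge\Thresh(\delta,N_a(t)).
\]
It is certified \emph{above} or \emph{below} according to the side of $\gamma$ on which $\hat\mu_a(t)$ lies. The algorithm answers ``infeasible'' when all arms are certified on the same side, and ``feasible'' when two arms are certified on opposite sides. Let $\tau$ be the first time that either happens. We use two conditions on the threshold:
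\begin{gather}
K\sum_{r\ge1}e^{-\Thresh(\delta,r)}\le\delta,\label{eq:large}\\
\Thresh(\delta,r)\le f(\delta)+C_0\ln r\quad\text{for all }r\ge1,\label{eq:small}
\end{gather}
where $C_0\ge0$ is a constant, $f\ge1$, and $f(\delta)\sim\ln(1/\delta)$ as $\delta\to0$. Both hold for $\Thresh(\delta,r)=\ln(2Kr^2/\delta)$. Every threshold allowed in \cite[Lemma 1]{QT} satisfies \eqref{eq:small}. Correctness also needs the threshold to be large enough, which is the role of \eqref{eq:large}.

\begin{lemma}\label{lem:stop}
Under \eqref{eq:large}, the error probability is at most $\delta$ for any sampling rule. Under \eqref{eq:small}, if the sampling rule does not depend on $\delta$ and $\bm N(t)/t\to\bm w^*$ almost surely, then $\limsup_{\delta\to0}\tau/\ln(1/\delta)\le T^*$ almost surely.
\end{lemma}

\subsection{Sampling rule}

In round $t$, Thompson-CHM draws $\bm\theta_t\sim\Pi_{t-1}(\cdot\mid\mathcal H)$. It plays $\argmin\bm\theta_t$ with probability $\beta_t=\beta(\bm\theta_t)$, and $\argmax\bm\theta_t$ otherwise, where
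\[
\beta(\bm\theta)=\frac{d(\min\bm\theta,\gamma)^{-1}}{d(\min\bm\theta,\gamma)^{-1}+d(\max\bm\theta,\gamma)^{-1}}
=\frac{d(\max\bm\theta,\gamma)}{d(\min\bm\theta,\gamma)+d(\max\bm\theta,\gamma)}.
\]
Ties are broken by any fixed rule, and $0/0$ is read as $1/2$. The rule does not involve $\delta$, so we may let it run forever.

\begin{theorem}[{\cite[Theorem 2]{QT}}]\label{thm:main}
Under Assumption~\ref{ass:prior}, Thompson-CHM satisfies $\bm N(t)/t\to\bm w^*$ almost surely on every instance $\bm\mu$.
\end{theorem}

For $\bm\theta\in\mathcal H$, let $g_a(\bm\theta)$ be the probability of playing $a$ when the sample is $\bm\theta$, and set $g_a=0$ outside $\mathcal H$. Then $\sum_ag_a=\ind_{\mathcal H}$. Writing $\Pi_t[\cdot]$ for posterior expectation, we have
\begin{equation}\label{eq:psi}
\psi_a(t+1):=\Prob(A_{t+1}=a\mid\mathcal F_t)=\frac{\Pi_t[g_a]}{\sum_b\Pi_t[g_b]}\ \ge\ \Pi_t[g_a].
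\end{equation}
Let $\pi_{a,n}$ be the posterior obtained from $\pi_a$ and the first $n$ rewards of arm $a$. The likelihood factors over the arms, so Assumption~\ref{ass:prior} gives
\begin{equation}\label{eq:product}
\kappa^{-2}\bigotimes_a\pi_{a,N_a(t)}\le\Pi_t\le\kappa^2\bigotimes_a\pi_{a,N_a(t)}.
\end{equation}
The only posterior estimate we need is therefore a deterministic statement about one arm.

\begin{proposition}\label{prop:tail}
If $\hat\mu_{a,n}\to\mu_a$, then for every interval $J\subseteq I$ of positive length,
\[
\frac1n\ln\pi_{a,n}(J)\to-\inf_{x\in J}d(\mu_a,x).
\]
In particular, $\pi_{a,n}$ concentrates at $\mu_a$, meaning that the mass of each neighborhood of $\mu_a$ tends to one. If $\mu_a>\gamma$, then $\pi_{a,n}(\cdot\mid x\le\gamma)$ concentrates at $\gamma$.
\end{proposition}

In the feasible case, the sample concentrates at $\bm\mu$, and $g_a(\bm\mu)=w_a^*$. In the infeasible case, the conditioning pushes one coordinate just across $\gamma$. Its divergence from $\gamma$ is then close to zero, so the coin selects it with probability close to one. An arm that has exceeded its share of the samples is unlikely to be the one that crosses. The full proofs are in Appendix~\ref{app:main}.

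\section{Extensions}

\subsection{Expected sample complexity}

Lemma~\ref{lem:stop} and Theorem~\ref{thm:main} give the almost sure sample complexity bound of \cite{QT}. The lower bound, however, concerns $\E_{\bm\mu}[\tau]$. Appendix~\ref{app:mean} supplies the uniform integrability needed to match it.

\begin{theorem}\label{thm:mean}
Under Assumption~\ref{ass:prior} and \eqref{eq:small}, Thompson-CHM has $\E_{\bm\mu}[\tau]<\infty$ on every instance, and
\[
\limsup_{\delta\to0}\frac{\E_{\bm\mu}[\tau]}{\ln(1/\delta)}\le T^*.
\]
If \eqref{eq:large} also holds, the algorithm is $\delta$-correct and the ratio converges to $T^*$.
\end{theorem}

\subsection{Interval CHM problem}

Replace $\gamma$ by endpoints $\gamma^-\le\gamma^+$ in $I$, both different from all the means. We also allow one of $\gamma^-=-\infty$ and $\gamma^+=+\infty$, with $d(\cdot,\pm\infty)^{-1}=0$. The feasible set and the coin become
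\[
\mathcal H=\{\min\bm\theta\le\gamma^+,\ \max\bm\theta\ge\gamma^-\},\qquad
\beta(\bm\theta)=\frac{d(\min\bm\theta,\gamma^+)^{-1}}{d(\min\bm\theta,\gamma^+)^{-1}+d(\max\bm\theta,\gamma^-)^{-1}}.
\]
For a prior with a density, the open interval used in \cite{QT} gives the same algorithm. If $\bm\mu$ is feasible, $\bm w^*$ puts weight $\beta(\bm\mu)$ on arm $1$ and the rest on arm $K$. Otherwise $\bm w^*$ is defined as before, with $\gamma$ the endpoint nearest to the means.

\begin{theorem}[{\cite[Theorem 4]{QT}}]\label{thm:interval}
Under Assumption~\ref{ass:prior}, the interval version of Thompson-CHM satisfies $\bm N(t)/t\to\bm w^*$ almost surely.
\end{theorem}

The case $\gamma^-=-\infty$ has $\beta=1$, and is Murphy Sampling.

\section{Discussion and conclusion}

The convergence of Thompson-CHM follows from a one-dimensional posterior estimate and the behavior of the selection rule near finitely many points. The proof is asymptotic and gives no rate for $\bm N(t)/t\to\bm w^*$. It also uses the order of the real line, where an infeasible vector can become feasible only if some coordinate reaches $\gamma$. We make no claim about the problem in higher dimensions.

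\begin{thebibliography}{99}
\bibitem{AG} S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. In \emph{AISTATS}, 2013.
\bibitem{ACF} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.
\bibitem{GK} A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. In \emph{COLT}, 2016.
\bibitem{JDBHK} M.~Jourdan, R.~Degenne, D.~Baudry, R.~de~Heide, and E.~Kaufmann. Top two algorithms revisited. In \emph{NeurIPS}, 2022.
\bibitem{Kaufmann} E.~Kaufmann. On Bayesian index policies for sequential resource allocation. \emph{Annals of Statistics}, 46(2), 2018. arXiv:1601.01190.
\bibitem{KCG} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17(1):1--42, 2016.
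\bibitem{KKG} E.~Kaufmann, W.~M. Koolen, and A.~Garivier. Sequential test for the lowest mean: From Thompson to Murphy sampling. In \emph{NeurIPS}, 2018. arXiv:1806.00973.
\bibitem{QT} G.~Qiao and A.~Tewari. An asymptotically optimal algorithm for the convex hull membership problem. arXiv:2302.02033, 2023.
\bibitem{QY} C.~Qin and W.~You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.
\bibitem{Russo} D.~Russo. Simple Bayesian algorithms for best-arm identification. \emph{Operations Research}, 68(6), 2020. arXiv:1602.08448.
\end{thebibliography}

\appendix

\section{Appendix and Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For $\bm w\in[0,\infty)^K$, let $G(\bm w)$ be the infimum of $\sum_aw_ad(\mu_a,\lambda_a)$ over instances $\bm\lambda$ whose answer differs from that of $\bm\mu$. The change-of-measure inequality \cite[Lemma 1]{KCG} shows that a $\delta$-correct strategy with $\delta<1/2$ satisfies
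\[
G(\E_{\bm\mu}[\bm N(\tau)])\ge(1-2\delta)\ln\frac{1-\delta}{\delta}.
\]
If $\bm\mu$ is feasible, changing the answer requires moving all the means on one side across $\gamma$, and it suffices to move them just across. Hence
\[
G(\bm w)=\min\Bigl\{\sum_{a:\mu_a<\gamma}w_ad_a,\ \sum_{a:\mu_a>\gamma}w_ad_a\Bigr\},
\]
and the two sides carry weights at least $G(\bm w)/d_1$ and $G(\bm w)/d_K$. If $\bm\mu$ is infeasible, at least one mean must cross and one is enough. Hence $G(\bm w)=\min_aw_ad_a$, and $w_a\ge G(\bm w)/d_a$ for every $a$. In both cases $\sum_aw_a\ge T^*G(\bm w)$, with equality exactly for multiples of $\bm w^*$. Take $\bm w=\E_{\bm\mu}[\bm N(\tau)]$. \qed

\subsection{Proof of Lemma~\ref{lem:stop}}

An error requires some arm to be certified on the wrong side. Suppose $\mu_a>\gamma$, the other case being symmetric. If $\hat\mu_{a,r}<\gamma$, then $d(\hat\mu_{a,r},\gamma)\le d(\hat\mu_{a,r},\mu_a)$. Chernoff's inequality gives
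\[
\Prob\bigl(\hat\mu_{a,r}<\mu_a,\ r\,d(\hat\mu_{a,r},\mu_a)\ge\Thresh(\delta,r)\bigr)\le e^{-\Thresh(\delta,r)}.
\]
Summing over $a$ and $r$ proves the first claim.

For the second, fix $\epsilon>0$ and let $t=\lceil(1+\epsilon)T^*\ln(1/\delta)\rceil$. Almost surely, as $\delta\to0$, each $a\in S$ has $\hat\mu_a(t)\to\mu_a$ and
\[
N_a(t)\,d(\hat\mu_a(t),\gamma)\sim tw_a^*d_a\sim(1+\epsilon)\ln(1/\delta).
\]
Its threshold is at most $f(\delta)+C_0\ln t\sim\ln(1/\delta)$. So for small $\delta$ all arms in $S$ are certified on their true sides at time $t$, and $\tau\le t$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Drop the index $a$. After $n$ rewards, the likelihood ratio of the mean $x$ against $\mu$ is $e^{n\ell_n(x)}$, where
\begin{equation}\label{eq:ell}
\ell_n(x)=(\hat\mu_n-\mu)(\eta(x)-\eta(\mu))-d(\mu,x),\qquad \ell_n'(x)=(\hat\mu_n-x)\eta'(x).
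\end{equation}
Thus $\ell_n\to-d(\mu,\cdot)$ uniformly on compact subsets of $I$. Also, $\ell_n$ increases to the left of $\hat\mu_n$ and decreases to its right.

Put $r=\inf_Jd(\mu,\cdot)$, and take a compact interval $Q\subset I$ that meets $J$ and has $\mu$ in its interior. Once $\hat\mu_n\in Q$, we have $\sup_J\ell_n=\sup_{J\cap Q}\ell_n\le-r+o(1)$. Conversely, for each $\epsilon>0$, the interval $J$ contains a compact interval of positive prior mass on which $\ell_n\ge-r-\epsilon$ for all large $n$. Hence $\frac1n\ln\int_Je^{n\ell_n}\,\mathrm d\pi\to-r$. The normalizing constant of $\pi_n$ is the case $J=I$, where $r=0$. This proves the limit.

The two concentration claims follow because $d(\mu,\mu\pm\epsilon)>0$, and $d(\mu,\gamma-\epsilon)>d(\mu,\gamma)$ when $\mu>\gamma$.
\end{proof}

We now work on the almost sure event where $\hat\mu_{a,n}\to\mu_a$ for all $a$, and \eqref{eq:lln} holds for the countably many sequences of events used below.

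\paragraph{Step 1: every arm is played infinitely often.}
Suppose $N_a(t)$ is bounded. Pick another arm $b$. Obtain $\bm\lambda\in I^K$ from $\bm\mu$ by moving coordinate $a$ to the side of $\gamma$ opposite to $\mu_b$, beyond all the means. Then $\min\bm\lambda<\gamma<\max\bm\lambda$, the coordinate $\lambda_a$ is a strict minimum or maximum, and $0<\beta(\bm\lambda)<1$. So $g_a\ge c>0$ on some open box $\prod_jV_j$ around $\bm\lambda$.

Each factor $\pi_{j,N_j(t)}(V_j)$ has a positive limit. Indeed, if $N_j(t)$ is bounded, the factor is positive and eventually constant. Otherwise $j\ne a$, so $\mu_j\in V_j$ and the factor tends to one by Proposition~\ref{prop:tail}. Now \eqref{eq:psi} and \eqref{eq:product} give $\liminf_t\psi_a(t)>0$. By \eqref{eq:lln}, $N_a(t)$ grows linearly, a contradiction.

\paragraph{Step 2: the feasible case.}
By Step 1, Proposition~\ref{prop:tail} and \eqref{eq:product}, $\Pi_t$ concentrates at $\bm\mu$. The bounded function $g_a$ is continuous at $\bm\mu$, with value $w_a^*$. Hence $\psi_a(t)\to w_a^*$ by \eqref{eq:psi}, and $N_a(t)/t\to w_a^*$ by \eqref{eq:lln}.

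\paragraph{Step 3: the infeasible case.}
By symmetry, assume that all means exceed $\gamma$. Put $p_b(t)=\Pi_t(\theta_b\le\gamma)$. Step 1, Proposition~\ref{prop:tail} and \eqref{eq:product} give
\begin{equation}\label{eq:rate}
p_b(t)=\exp\{-N_b(t)d_b+o(t)\}.
\end{equation}
They also show that $\Pi_t(\cdot\mid\theta_b\le\gamma)$ concentrates at the vector obtained from $\bm\mu$ by replacing $\mu_b$ with $\gamma$. Let $\bm\theta$ approach this vector with $\theta_b\le\gamma$. Eventually $\bm\theta$ is feasible and $b$ is its unique minimizer. Moreover $\beta(\bm\theta)\to1$, since $d(\min\bm\theta,\gamma)\to0$ while $d(\max\bm\theta,\gamma)$ has a positive limit. Therefore
\[
\Pi_t\bigl[g_a\ind\{\theta_b\le\gamma\}\bigr]=\bigl(\ind\{a=b\}+o(1)\bigr)\,p_b(t).
\]
Every feasible vector has a coordinate at most $\gamma$, so $g_a\ind\{\theta_a\le\gamma\}\le g_a\le\sum_bg_a\ind\{\theta_b\le\gamma\}$. It follows that $\Pi_t[g_a]=p_a(t)+o(\sum_bp_b(t))$, and \eqref{eq:psi} becomes
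\begin{equation}\label{eq:ratio}
\psi_a(t+1)=\frac{p_a(t)}{\sum_bp_b(t)}+o(1).
\end{equation}

Fix an arm $a$ and a rational $\epsilon>0$. At every time $t$ some arm $b$ has $N_b(t)\le w_b^*t$, and $w_a^*d_a=w_b^*d_b$. So whenever $N_a(t)>(w_a^*+\epsilon)t$, equations \eqref{eq:rate} and \eqref{eq:ratio} give
\[
\psi_a(t+1)\le e^{-\epsilon d_at+o(t)}+o(1)=o(1).
\]
By \eqref{eq:lln}, only $o(t)$ of the times $s<t$ have both $A_{s+1}=a$ and $N_a(s)>(w_a^*+\epsilon)s$. Each remaining pull of $a$ in the first $t$ rounds increases its count from a value at most $(w_a^*+\epsilon)t$, so there are at most $(w_a^*+\epsilon)t+1$ of them. Hence $\limsup_tN_a(t)/t\le w_a^*$ for every $a$. Since $\bm N(t)/t$ and $\bm w^*$ both sum to one, $\bm N(t)/t\to\bm w^*$. \qed

\subsection{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

The sharp constant comes from the almost sure bound, so crude estimates suffice here. Write $f=f(\delta)$. The constants $c,C>0$ may change from line to line, and do not depend on $\delta$, time or the data.

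Choose $\epsilon>0$ so that each $U_a=[\mu_a-2\epsilon,\mu_a+2\epsilon]$ lies in $I\setminus\{\gamma\}$ and, in the feasible case, $g_1,g_K\ge c$ on $\prod_aU_a$. Define
\[
m_a=\min\{k\ge1:|\hat\mu_{a,n}-\mu_a|\le\epsilon\text{ for all }n\ge k\},\qquad
L_a=\sup_{n\ge0}\frac1{\pi_{a,n}(U_a)},
\]
and put $m=\prod_am_a$ and $L=\prod_aL_a$. By Chernoff's inequality, $\E[m_a]<\infty$.

\paragraph{Step 1: $\E[mL]<\infty$.}
By independence it suffices to bound $\E[m_aL_a]$. Use the notation of \eqref{eq:ell} for arm $a$. Put $D_n=n|\hat\mu_n-\mu|$ and $M_n=\int e^{n\ell_n}\,\mathrm d\pi$, so that $\E[M_n]=1$.

If $D_n\le\epsilon n$, the likelihood decreases to the right of $\mu+\epsilon$. Hence $\pi_n(x>\mu+2\epsilon)\le C\pi_n([\mu+\epsilon,\mu+2\epsilon])$. The same holds on the left, so $1/\pi_n(U_a)\le C$. If $D_n>\epsilon n$, say with $\hat\mu_n>\mu$, integrating $\ell_n'$ from $\mu$ gives $n\ell_n\ge cD_n$ on $[\mu+\epsilon/4,\mu+\epsilon/2]$. Therefore
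\[
L_a\le C+C\sum_{n\ge1}M_ne^{-cD_n}\ind\{D_n>\epsilon n\}.
\]
Define $m'_n$ like $m_a$, but from the rewards after the $n$th and with tolerance $\epsilon/2$. It is independent of the first $n$ rewards, and $\E[m'_n]\le C$. For $k\ge\max(m'_n,2D_n/\epsilon)$ we have $D_{n+k}\le D_n+\epsilon k/2\le\epsilon k$. So $m_a\le m'_n+3D_n/\epsilon$ on $\{D_n>\epsilon n\}$, and
\[
\E[m_aL_a]\le C+C\sum_{n\ge1}\E\bigl[M_n(1+D_n)e^{-cD_n}\ind\{D_n>\epsilon n\}\bigr]
\le C+C\sum_{n\ge1}e^{-c\epsilon n/2}<\infty.
\]

\paragraph{Step 2: at each $t<\tau$, some arm $a$ has $N_a(t)\le Cmf$ and $\psi_a(t+1)\ge c/L$.}
Some arm $b\in S$ is not certified on its true side. If $N_b(t)\ge m$, then $\hat\mu_b(t)\in U_b$, and so $cN_b(t)\le f+C_0\ln N_b(t)$. In all cases, therefore, $N_b(t)\le Cmf$. If $\bm\mu$ is feasible, take $a=b$, since $\psi_b(t+1)\ge c\,\Pi_t(\prod_jU_j)\ge c/L$.

Otherwise assume that all means exceed $\gamma$. Put $q_j=\pi_{j,N_j(t)}(x\le\gamma)$, and let $a$ maximize $q_j$. Fix an interval $J=[\gamma',\gamma]\subset I$ with $\gamma'<\gamma$.

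We first bound $\psi_a(t+1)$. Let $n=N_a(t)$. The density of $\pi_{a,n}$ with respect to $\pi_a$ is unimodal, and its supremum on any set is at least the posterior mass of that set. On $J$ it is therefore at least
\[
\min\{\pi_{a,n}(x<\gamma'),\ \pi_{a,n}(U_a)\}\ge\pi_{a,n}(x<\gamma')/L_a.
\]
Integrating over $J$ yields $q_a\le CL_a\pi_{a,n}(J)$. Since $g_a\ge c$ when $\theta_a\in J$ and $\theta_j\in U_j$ for all $j\ne a$, we get $\Pi_t[g_a]\ge cq_a/L$. Also $\Pi_t(\mathcal H)\le C\sum_jq_j\le Cq_a$. Thus $\psi_a(t+1)\ge c/L$.

Next we show that $q_b\ge e^{-Cmf}$. This is clear if $N_b(t)=0$. Otherwise use \eqref{eq:ell} for arm $b$ with $n=N_b(t)$, and put $v=d(\hat\mu_n,\gamma)\ind\{\hat\mu_n>\gamma\}$. As $b$ is not certified above, $nv\le f+C_0\ln n$. By \eqref{eq:d} and unimodality, $\ell_n(z)-\ell_n(\gamma)\le v$ for all $z>\gamma$. Taking $z=\mu_b$ gives $\hat\mu_n\le C(1+v)$, so $\ell_n'\le C(1+v)$ on $J$. Hence
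\[
n(\ell_n(z)-\ell_n(x))\le Cn(1+v)\le Cmf\qquad(x\in J,\ z>\gamma).
\]
It follows that $1-q_b\le Ce^{Cmf}q_b$, which gives the claimed bound.

Finally we bound $N_a(t)$. If $N_a(t)\ge m$, the log-likelihood of arm $a$ increases up to $\mu_a-\epsilon$, and gains at least $cN_a(t)$ between $\gamma$ and $\mu_a-2\epsilon$. Thus $q_a\le Ce^{-cN_a(t)}$. Together with $q_a\ge q_b\ge e^{-Cmf}$, this gives $N_a(t)\le Cmf$.

\paragraph{Step 3: passing to expectations.}
Condition on the $\sigma$-field $\mathcal G$ generated by all the reward sequences. This fixes $m$ and $L$, and leaves the selection probabilities given the history unchanged. Let $k=\lfloor Cmf\rfloor+1$, with $C$ from Step 2. Until the algorithm stops, each round has conditional probability at least $c/L$ of being one of the first $k$ pulls of some arm. After $Kk$ such pulls, Step 2 forces it to have stopped. So $\tau$ is conditionally dominated by a sum of $Kk$ geometric variables of mean $L/c$, and
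\[
\E[(\tau/f)^2\mid\mathcal G]\le Y^2,\qquad Y=CmL.
\]
By Step 1, $\E[\tau]\le f\,\E[Y]<\infty$. For every $s>0$,
\[
\frac\tau f\le\min\Bigl\{\frac\tau f,\,sY\Bigr\}+\frac{(\tau/f)^2}{sY}.
\]
The first term is dominated by $sY$. Its upper limit as $\delta\to0$ is at most $T^*$ almost surely, by Lemma~\ref{lem:stop} and Theorem~\ref{thm:main}. The reverse Fatou lemma now gives $\limsup_{\delta\to0}\E[\tau]/f\le T^*+\E[Y]/s$. Let $s\to\infty$. The last assertion of the theorem follows from Lemma~\ref{lem:stop} and Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:interval}}

By reflection, assume that $\gamma^+$ is finite and that, in the infeasible case, all means exceed $\gamma^+$. We follow Appendix~\ref{app:main}.

In Step 1, if $\mu_b>\gamma^-$, place $\lambda_a$ below $\gamma^+$ and all the means. Otherwise $\gamma^-$ is finite, and we place $\lambda_a$ above $\gamma^-$ and all the means. Either way, $g_a$ is continuous and positive at $\bm\lambda$, which is all that the step needs. Step 2 is unchanged. Step 3 applies with $\gamma=\gamma^+$: every feasible vector has a coordinate at most $\gamma^+$, and $\beta(\bm\theta)\to1$ when $\min\bm\theta\to\gamma^+$ while $\max\bm\theta$ tends to a mean above $\gamma^+$. \qed

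\end{document}
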